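# The Approximability of Learning Tree Conditional Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well an efficient algorithm can choose the structure of a tree Conditional Random Field (CRF) with local inputs. Outputs are binary, inputs have arity $R$, and the factors and data are unrestricted. Quality is measured by the log likelihood gained over uniform guessing. Unless P = NP, the best polynomial-time approximation ratio, as $R$ grows, is $\Theta(R^2)$ for chains and $2^{\Theta(R)}$ for trees of any fixed maximum degree at least three. Without a degree bound, no ratio $n^{1-\epsilon}$ is achievable on $n$ outputs, even for $R=64$. The lower bounds come from CRFs in which a single edge accounts for nearly all of the gain. The upper bounds come from a least-squares score on small stars.

## 1. Introduction

The maximum likelihood tree for a distribution $P(\mathcal Y)$ is a maximum spanning tree (Chow & Liu, 1968). The same holds for a CRF $P(\mathcal Y|\mathcal X)$ (Lafferty et al., 2001) if every factor may depend on all of $\mathcal X$, but such factors are usually too large to learn. Bradley and Guestrin (2010) therefore studied *local inputs*, where a factor on $Y_i,Y_j$ sees only $X_i,X_j$. The partition function then keeps the likelihood from being a sum over edges.

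They proved that no symmetric linear combination of local entropies always recovers the true tree. They also showed that two such scores, local Conditional Mutual Information (CMI) and Decomposable Conditional Influence (DCI), certify some likelihood gain. This leaves open how much of the best tree's gain a better score, or any efficient algorithm, could secure.

We answer this question for binary outputs and bounded degree. The obstacle is a phenomenon that cannot occur with global inputs, where deleting an edge from a tree costs at most one bit. We construct a chain with local inputs that gains $n-2$ bits, while *every* graph omitting one particular edge gains $O(n/R^2)$ bits. For trees of degree three, the surviving fraction is exponentially small in $R$.

Replacing the critical edge by a satisfiability gadget turns these gaps into hardness of approximation. We then show that they are the true gaps, up to a constant factor for chains and a constant in the exponent for larger fixed degrees. A greedy algorithm with local scores attains them.

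## 2. CRF Structure Learning

Each vertex $i\in\{1,\dots,n\}$, $n\ge2$, has an output $Y_i\in\{-1,1\}$ and an input $X_i$ taking at most $R$ values. Write $Y_{ij}=(Y_i,Y_j)$, and likewise $X_{ij}$. A *CRF on a graph $F$* is a conditional distribution

$$Q(y|x)\propto\exp\Big(\sum_i\theta_i(y_i,x_i)+\sum_{\{i,j\}\in F}\theta_{ij}(y_{ij},x_{ij})\Big),$$

where the *log-factors* $\theta$ are arbitrary real tables. Logarithms are natural, and $H$ denotes entropy.

**Definition:** Given a distribution $P$ and a *baseline* $q(y|x)=\prod_i q_i(y_i|x_i)$, the *gain* of $F$ is

$$\mathrm{Gain}(F)=\sup_{Q\text{ on }F}\ \mathrm E_P\big[\log Q(Y|X)-\log q(Y|X)\big].$$

The baseline is uniform unless stated otherwise. Bradley and Guestrin use the disconnected model $q_i=P(Y_i|X_i)$. The two coincide in all of our lower bounds. Our upper bounds hold for any baseline with $q_i\ge\beta>0$, with constants depending on $\beta$.

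In computational statements, $P$ is the empirical distribution of a given list of examples. An algorithm has *ratio* $\rho$ for degree $\Delta$ if it returns a tree with gain at least $\mathrm{Gain}(T)/\rho$ for every spanning tree $T$ of maximum degree at most $\Delta$. Chains are the case $\Delta=2$. Our lower bounds let the returned tree have any degree, while our algorithm respects the bound $\Delta$.

### 2.1. Related Work

The negative result of Bradley and Guestrin (2010, Theorem 2) concerns exact recovery by one class of scores. Their Propositions 3 and 4 bound the gain from below but do not compare it with the optimum.

The closest hardness result is by Meshi et al. (2013). They prove that deciding whether a max-margin tree predictor separates a dataset is NP-hard, using outputs with $n+1$ values and specially chosen features. They leave approximation guarantees open. Narasimhan and Bilmes (2005) give a heuristic for discriminative trees, also without a guarantee.

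For generative models, learning the best path (Meek, 2001), polytree (Dasgupta, 1999), or bounded-treewidth network (Srebro, 2003) is NP-hard. Harviainen et al. (2026) prove $n^{1-\epsilon}$ inapproximability for score-based polytree learning. In those problems the objective is a sum of local scores, and the difficulty lies in the constraint on the graph. Here the difficulty lies in the objective. We know of no earlier approximation ratio or inapproximability result for it.

Several of our tools are classical. Lemma 1 is the easy direction of maximum entropy duality. The seeds of Section 3.3 resemble the distributions used to show that threshold functions need large weights (Goldmann et al., 1992). Lemma 9 uses the conformal decomposition of Rockafellar (1969). As in pseudolikelihood (Besag, 1975), our score examines one output given its neighbors.

## 3. Limits on Learning Tree CRFs

To bound a gain from above, we exhibit outputs of high entropy that the graph cannot tell from the true ones.

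**Lemma 1** *Let $Y'$ be jointly distributed with $X$. Suppose $(X_i,Y'_i)$ has the law of $(X_i,Y_i)$ for every vertex, and $(X_{ij},Y'_{ij})$ has the law of $(X_{ij},Y_{ij})$ for every edge of $F$. Then $\mathrm{Gain}(F)\le n\log2-H(Y'|X)$.*

**Proof:** For $Q$ on $F$, $\log Q$ is a sum of log-factors and a function of $x$. Hence $\mathrm E\log Q(Y|X)=\mathrm E\log Q(Y'|X)\le-H(Y'|X)$. ■

### 3.1. Global CMI

Bradley and Guestrin take the global CMI $I(Y_i;Y_j|\mathcal X)$ as their gold standard. Their footnote 1 leaves open whether it finds the best tree with local inputs when the true model is not such a tree. In fact it can lose the entire gain.

**Example 1:** Let $n\ge5$, and let $T'$ be a spanning tree sharing no edge with the cycle $1,\dots,n$. Let $N$ be a Markov process of signs on $T'$ with $P(N_i=-1)=\eta\in(0,1/2)$, in which a child copies its parent with probability $1/2$ and is otherwise drawn afresh. Let $X$ be uniform on $\{-1,1\}^n$ and independent of $N$. Put $Y_i=X_{i+1}N_i$, with indices modulo $n$.

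The global CMI equals $I(N_i;N_j)$, which strictly decreases with distance in $T'$, so it selects $T'$. On each edge of $T'$, however, $Y_{ij}$ is uniform given $X_{ij}$. Lemma 1 with uniform $Y'$ gives $\mathrm{Gain}(T')=0$. The chain $1,\dots,n$ gains at least $(n-1)(\log2-H(N_1))$. ■

### 3.2. Clue Models

To defeat all efficient algorithms, we need distributions whose pair marginals we can control exactly.

**Definition:** A *clue model* has a triangle-free graph $\Gamma$, a finite random *state* $\omega$, and *clues* on the edges of $\Gamma$. Each clue has an integer *value* $c=c(\omega)$. A clue on $\{i,j\}$ that is *stored at* $j$ has one of two forms:

- A *single clue about $i$* puts the item $cY_i$ in $X_j$.
- A *pair clue* has its own sign $K$, called its *key*. It puts the item $cKY_iY_j$ in $X_j$ and the item $K$ in $X_i$.

An edge has at most one pair clue and at most one single clue about each endpoint. Each input consists of its items, of which there are at most four. The outputs and keys are uniform, 32-wise independent signs, jointly independent of $\omega$.

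A factor on $\{i,j\}$ can thus read $cY_i$ from a single clue and $cY_iY_j$ from a pair clue.

**Definition:** A *flip* is a random $N\in\{-1,1\}^n$ such that $(\omega,N)$ is independent of the outputs and keys. The *view* of an edge $\{i,j\}\in\Gamma$ is the tuple consisting of:

- $cN_l$ for each single clue on this edge, where $l$ is the endpoint it is about;
- $cN_iN_j$ for the pair clue on this edge;
- $|c|$ for every other clue stored at $i$ or $j$.

The flip is *invisible* on the edge if the view has the same law as it has for $N\equiv1$.

**Lemma 2** *In a clue model, $Y_i$ is uniform given $X_i$. If a flip $N$ is invisible on all edges of $F\cap\Gamma$, then $\mathrm{Gain}(F)\le n\log2-H(N|\omega)$.*

**Proof:** We apply Lemma 1 with $Y'_i=N_iY_i$. The outputs and items at two vertices involve at most 26 signs, so we may treat these signs as independent.

Fix $i\ne j$ and condition on $(\omega,N)$. Call an item at $i$ or $j$ *external* if its clue is not on $\{i,j\}$. An external item is either a key or $|c|$ times a sign. For a single clue, this sign is $\pm Y_l$ with $l\notin\{i,j\}$. For a pair clue, it has the key as a factor. No key occurs in two external items. Therefore $Y_{ij}$ is uniform and independent of the external items, and so is $Y'_{ij}$. This matches the marginals of all pairs outside $\Gamma$. The same argument, applied to the items at $i$ alone, handles single vertices and proves the first claim.

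Now let $\{i,j\}\in F\cap\Gamma$. Since $\Gamma$ is triangle-free, the external single clues are about distinct vertices. So the signs of the external items, $Y'_i$, $Y'_j$, and the key on this edge (if any) are independent and uniform, whatever $(\omega,N)$ is. The other items on this edge can be written as

$$cY_l=(cN_l)Y'_l,\qquad cKY_iY_j=(cN_iN_j)KY'_iY'_j.$$

Thus $(X_{ij},Y'_{ij})$ is a fixed function of the view and of independent uniform signs. Its law is the same as for $N\equiv1$.

Finally, conditioning on $\omega$, the outputs and the keys gives $H(Y'|X)\ge H(N|\omega)$. ■

### 3.3. Relays

We next build a model in which each output can be computed exactly once its predecessor is known, although no edge is very informative by itself.

**Definition:** A *seed* of degree $\Delta$ is a finitely supported random integer vector $\sigma=(v,u,w^1,\dots,w^{\Delta-2})$ with rational probabilities, such that

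$$v+u+w^1+\dots+w^{\Delta-2}=1$$

and each coordinate other than $v$ has a distribution symmetric about zero. Its *size* is the largest number of absolute values taken by one coordinate. With $p_t=P(v=t)$ and $0/0=0$, its *leak* is

$$\sum_{t>0}\frac{(p_t-p_{-t})^2}{p_t+p_{-t}}.$$

Since $\mathrm Ev=1$, the leak is positive. It can nevertheless be small.

**Lemma 3** *For $s\ge2$, there are seeds of size at most $s$ with*

*(a) degree 2 and leak at most $12/(s-1)^2$;*

*(b) any degree $\Delta\ge3$ and leak at most $2^{1-\lfloor\Delta/3\rfloor(s-1)}$.*

**Proof:** (a) Put $L=s-1$ and $r_t=\max(L-|t|,0)$. Let $P(u=t)=r_t^2/Z$, where $Z=L(2L^2+1)/3$, and let $v=1-u$. Then $p_t=r_{t-1}^2/Z$ and $p_{-t}=r_{t+1}^2/Z$. Only $t=1,\dots,L$ contribute to the leak, and each contributes at most $2(r_{t-1}-r_{t+1})^2/Z\le8/Z$. The total is at most $12/L^2$.

(b) Put $L=\lfloor\Delta/3\rfloor(s-1)$, $c_t=2^{t+1}-2$, and $d_t=2c_t+1=c_{t+1}-1$. Give weight $2^{-t}$ to each of the triples

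$$(-c_t,-c_t,d_t)\quad(0\le t<L),$$
$$(c_t,0,-d_{t-1}),\quad(0,c_t,-d_{t-1})\quad(1\le t<L),$$

and normalize. Every triple sums to 1, and the first two entries have symmetric distributions. In the third entry, $d_t$ and $-d_t$ both have weight $2^{-t}$ for $t<L-1$. The only unmatched value is $d_{L-1}$, whose probability is at most $2^{1-L}$.

Each entry takes at most $L$ nonzero absolute values. Divide them into $\lfloor\Delta/3\rfloor$ groups of at most $s-1$. Replace the entry by one coordinate per group, equal to the entry when its absolute value is in the group and to zero otherwise. Pad with zero coordinates to reach $\Delta$, and let $v$ be the coordinate that takes the value $d_{L-1}$. ■

For $R\ge64$, set $s=\lfloor R/16\rfloor$, and let $\kappa=\kappa(\Delta,R)$ be the bound in Lemma 3. Thus

$$\kappa(2,R)=O(R^{-2}),\qquad\kappa(\Delta,R)=2^{-\Omega(\Delta R)}\quad(\Delta\ge3).$$

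A *relay* of length $m$ is the following clue model. Its graph is a path $0,1,\dots,m+1$ with $\Delta-2$ leaves attached to each of $1,\dots,m$. Each $i\in\{1,\dots,m\}$ has a copy $\sigma_i$ of the seed from Lemma 3, which supplies:

- a pair clue of value $v_i$ on $\{i-1,i\}$, stored at $i-1$;
- a single clue about $i$ of value $u_i$, stored at $i+1$;
- a single clue about $i$ of value $w_i^r$, stored at its $r$-th leaf, for each $r$.

Vertex $i$ stores both $u_{i-1}$ and $v_{i+1}$, so independent seeds would require arity of order $s^2$. We couple the seeds to avoid this. The quantile coupling of the laws of $|u|$ and $|v|$ is supported on fewer than $2s$ pairs. Draw $(a,b)$ from it. Then independently draw a seed $\sigma$ conditioned on $|u|=a$ and a seed $\sigma'$ conditioned on $|v'|=b$. Call the law of $(\sigma,\sigma')$ $\pi$. Both of its marginals are the seed distribution.

Let $D$ be a common denominator of the probabilities of $\pi$. Build a table with $D$ rows and columns $\sigma_1,\sigma_3,\dots$, in which every two consecutive columns have empirical law $\pi$. This can be done one column at a time, because the two marginals of $\pi$ agree. Build a second table for $\sigma_2,\sigma_4,\dots$. The state $\omega$ consists of one independent uniform row from each table.

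An input now contains at most three signs and one of at most $2s$ pairs of absolute values. Its arity is at most $16s\le R$.

Say that a tree $T$ *decodes* a vertex set $B$ if some sum $g(y,x)$ of log-factors on $T$ has the following property: for every $(X,Y)$ in the support, the maximizers of $g(\cdot,X)$ are exactly the $y$ with $y_B=Y_B$. Taking $Q\propto e^{tg}$ and $t\to\infty$ then gives $\mathrm{Gain}(T)\ge|B|\log2$.

**Lemma 4** *(a) If a tree contains the relay and decodes a set $B$ containing $0$, then it decodes $B\cup\{1,\dots,m\}$.*

*(b) Any uniform sign $N_0$ independent of the relay extends to a flip that is invisible on every relay edge. Given $\omega$ and $N_0$, the other $n'$ signs of this flip have entropy at least $n'\log2-m\kappa$.*

**Proof:** (a) The function

$$g_i=y_i\Big(u_iY_i+\sum_r w_i^rY_i+y_{i-1}\,v_iY_{i-1}Y_i\Big)$$

is a sum of log-factors on the edges at $i$, since each coefficient can be read from a clue. When $y_{i-1}=Y_{i-1}$, it equals $y_iY_i$. So if $g$ decodes a set containing $i-1$, then $\Lambda g+g_i$ decodes that set together with $i$, for all large enough $\Lambda$. Now use induction on $i$.

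(b) Given $\omega$, draw independent signs $\xi_1,\dots,\xi_m$ with

$$P(\xi_i=-1\mid\omega)=f_i=\frac{p_{-v_i}}{p_{v_i}+p_{-v_i}}.$$

Put $N_i=N_{i-1}\xi_i$. Give the leaves and vertex $m+1$ independent uniform signs. The conditional entropy of $\xi_i$ is at least $\log2-(1-2f_i)^2$, and $\mathrm E(1-2f_i)^2$ is the leak. This proves the entropy bound.

Two facts give invisibility. First, given $\omega$, the product $\xi_iv_i$ is a fresh draw from the law of $v$ conditioned on $|v|=|v_i|$. Second, each $N_i$ is uniform and independent of $(\omega,\xi)$, because $N_0$ is.

The view of $\{i,i+1\}$ consists of the two pairs

$$(N_iu_i,\ |v_{i+2}|),\qquad(\xi_{i+1}v_{i+1},\ |u_{i-1}|),$$

with nonexistent entries omitted. The pairs come from different tables, so they are independent both with and without the flip. Under $\pi$, $u_i$ is symmetric given $|v_{i+2}|$, so the first pair keeps its law. Also, $v_{i+1}$ is independent of $|u_{i-1}|$ given $|v_{i+1}|$, so the second pair keeps its law.

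The view of a leaf edge is $(N_iw_i^r,|u_{i-1}|,|v_{i+1}|)$. Here $w_i^r$ is symmetric and independent of the last two entries, so this law is unchanged too. ■

**Theorem 5** *Let $\Delta\ge2$, $R\ge64$, $m\ge1$, and $n=(\Delta-1)m+3$. There are a distribution, a tree $T$ of maximum degree $\Delta$, and an edge $e\in T$ such that*

$$\mathrm{Gain}(T)\ge(m+1)\log2,\qquad\mathrm{Gain}(F)\le m\kappa\quad\text{for every graph }F\not\ni e.$$

**Proof:** Join a new vertex to vertex $0$ of a relay by an edge $e$. Store at the new vertex a single clue about $0$ of value 1. The resulting tree decodes $\{0\}$, so Lemma 4(a) gives the first bound. For the second, flip the new vertex and vertex $0$ by independent uniform signs, extend by Lemma 4(b), and apply Lemma 2. ■

The theorem does not depend on misspecification or on deterministic factors. Take the outputs and keys fully independent. The undecoded outputs occur in no clue, so the CRFs $Q_t\propto e^{tg}$ on $T$ converge to $P(y|x)$. Hence $P(x)Q_t(y|x)=(1-\eta)P+\eta P'$ for some distribution $P'$, with $\eta\to0$. Gain is convex in the distribution and at most $n\log2$. Both bounds therefore hold, up to an arbitrarily small error, for data generated by a strictly positive CRF on $T$.

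### 3.4. Hardness of Approximation

In Theorem 5 the critical edge is easy to find. We now make the relay depend on a satisfying assignment.

**Theorem 6** *Fix $\Delta\ge2$ and $R\ge64$. Consider datasets on $n=(\Delta-1)m+O(\sqrt m)$ vertices for which some tree of maximum degree at most $\Delta$ gains at least $m\log2$. Unless P = NP, no polynomial-time algorithm always finds a forest, of any degree, with gain above $2m\kappa$.*

*In particular, every achievable ratio is $\Omega(R^2)$ for $\Delta=2$ and $2^{\Omega(\Delta R)}$ for $\Delta\ge3$.*

**Proof:** Take a 3-SAT formula with $k$ variables and $M$ clauses, each with three distinct literals. We build a clue model from three parts with independent states.

*The formula.* Create junctions $J_0,\dots,J_k$ and a vertex for each literal. Join both literals of variable $j$ to $J_{j-1}$ and to $J_j$. Each such edge $e$ has two clues, both stored at the literal: a pair clue of value 1, and a single clue about the junction of value $\lambda_e\in\{0,1\}$.

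To draw $\lambda$, choose a uniform clause, and for each of its literals choose one of that literal's two edges uniformly and independently. Set $\lambda_e=1$ on exactly these three edges. There are $8M$ equally likely outcomes.

*The amplifier.* Let $\ell$ be the least integer with $\frac12(3/4)^\ell\le1/(8M)$. Add a path $-\ell,\dots,0$, with vertex $-\ell$ identified with $J_k$. For $-\ell<i\le0$, independently let

$$(v_i,u_i)=\begin{cases}(2,-1)&\text{with probability }2/3,\\(0,1)&\text{with probability }1/3.\end{cases}$$

As in a relay, store a pair clue of value $v_i$ on $\{i-1,i\}$ at $i-1$, and a single clue about $i$ of value $u_i$ at $i+1$.

*The relay.* Continue from vertex $0$ with a relay of length $m$.

The first two parts have $n_0=3k+1+\ell$ vertices. Choose $m=\lceil\max(n_0^2,n_0/\kappa)\rceil$, so that $n=n_0+(\Delta-1)m+1$ has the stated form. The graph is triangle-free, and each vertex has at most four items. The arity is at most $\max(36,16s)\le R$.

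The state is uniform on a list of length $8M\cdot3^\ell\cdot D^2$, which is polynomial since $\ell=O(\log M)$. A sample space for $O(n)$ uniform 32-wise independent signs can be listed in polynomial time (Alon et al., 1986). The product of these two lists is our dataset.

*A satisfying assignment gives a good tree.* Take the path from $J_0$ to $J_k$ through the true literals, and add the amplifier and the relay. Attach the false literals as a path hanging from $J_0$. This tree has maximum degree $\Delta$.

Over the edges $e=\{z,J\}$ of the first path, where $J$ is the junction, sum the terms

$$y_zy_JY_zY_J+\lambda_e\,y_JY_J.$$

Every clause has a true literal, so some edge of this path has $\lambda_e=1$. The sum is therefore maximized exactly when $y=Y$ on the path. The proof of Lemma 4(a) uses only that the values at each step sum to 1, so decoding continues through the amplifier and the relay. The gain is at least $m\log2$.

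*A good forest gives a satisfying assignment.* Given a forest $F$, call a literal *selected* if both of its edges lie in $F$. Opposite literals cannot both be selected, since their edges form a cycle. So if every clause contains a selected literal, we can read off a satisfying assignment. We show that otherwise

$$\mathrm{Gain}(F)\le n_0\log2+m\kappa,\tag{1}$$

which is at most $2m\kappa$.

If a clause has no selected literal, then in some outcome $O$, of probability $1/(8M)$, we have $\lambda_e=0$ on all edges of $F$. Put $\delta_i=\frac12(4/3)^i$ for $-\ell\le i\le0$. When $O$ occurs, with probability $8M\delta_{-\ell}\le1$ set $N=-1$ on all junctions and literals. In all other cases set $N=1$ on them. This leaves the view of every formula edge in $F$ unchanged, and $P(N_{-\ell}=-1)=\delta_{-\ell}$.

Extend the flip along the amplifier. If $v_i=2$, set $N_i=N_{i-1}$. If $v_i=0$, use a fresh coin to set $N_i=-1$ with probability $2\delta_{i-1}$. By induction,

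$$P(N_i=-1)=\tfrac23\delta_{i-1}+\tfrac13\cdot2\delta_{i-1}=\delta_i,$$
$$P(N_iu_i=1)=\tfrac23\delta_{i-1}+\tfrac13(1-2\delta_{i-1})=\tfrac13.$$

In particular, $N_0$ is uniform and independent of the relay's state. Extend the flip to the relay by Lemma 4(b).

It remains to check the edges $\{i,i+1\}$ with $-\ell\le i\le0$. Apart from constants, the view of such an edge is

$$(N_iu_i,\ N_iN_{i+1}v_{i+1},\ |v_{i+2}|),$$

with no first entry when $i=-\ell$. The first entry has the law of $u_i$ and is independent of all later values and of $\xi$. The second entry equals $v_{i+1}$ when $i<0$. When $i=0$ it equals $\xi_1v_1$, which has the law of $v_1$ and is independent of $|v_2|$. So the flip is invisible on these edges.

The views of the other relay edges acquire at most the constant entry $|u_0|=1$, so Lemma 4(b) covers them. It also gives $H(N|\omega)\ge(n-n_0)\log2-m\kappa$. Lemma 2 now proves (1). ■

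**Corollary 7** *Let $R=64$ and fix $\epsilon>0$. Unless P = NP, no polynomial-time algorithm always finds a tree with gain above $n^\epsilon$, even when some tree gains $\Omega(n/\log n)$. Hence the best tree of unrestricted degree cannot be approximated within $n^{1-\epsilon}$ for any fixed $\epsilon>0$.*

**Proof:** Use the same reduction with $m=(n_0+1)^{\lceil1/\epsilon\rceil}$ and $\Delta=3\lceil\log_2m\rceil$. Then $n=\Theta(m\log m)$ and $\kappa\le1/m$, so (1) is at most $n_0+1\le n^\epsilon$.

We must check that $D$ remains polynomial. Scale the weights in Lemma 3(b) by $2^{L-1}$, so that they are integers with total $Z=2^{O(L)}$. The probabilities in the quantile coupling are multiples of $1/Z$. Each nonzero value of $|u|$ or $|v|$ has a weight that is a power of two, and the value zero has weight at most $Z$. Thus $\pi$ has a common denominator $D=2^{O(L)}=m^{O(1)}$. ■

## 4. Star Scores

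We now match these bounds with a local score. In this section $P$ is arbitrary, and the baseline satisfies $q_i\ge\beta>0$. The uniform baseline has $\beta=1/2$. Let $\mu_i=\mu_i(x_i)$ be the mean of $y_i$ under $q$.

### 4.1. A Least-Squares Score

**Definition:** A *star* $(i,A)$ has a center $i$ and a set $A\not\ni i$ of between 1 and $\Delta$ neighbors. A *field* on it is a function

$$h(y_A,x)=\sum_{j\in A}\alpha_j(y_j,x_j,x_i).$$

The *star score* is

$$S(i,A)=\max_h\ \mathrm E_P\Big[(Y_i-\mu_i)\,h(Y_A,X)-\tfrac12\sum_{y_A}h(y_A,X)^2\Big].$$

This is a concave quadratic problem in at most $2\Delta R^2$ unknowns. The linear term vanishes whenever the quadratic term does, so the maximum is finite and is found by solving a linear system. For chains, the score uses the marginal of at most three vertices.

Like local CMI and DCI, the star score certifies gain.

**Proposition 8** *If $F$ contains a family of vertex-disjoint stars, then $\mathrm{Gain}(F)$ is at least the sum of their scores.*

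**Proof:** For each star, multiply $q$ by $\exp((y_i-\mu_i)h)$ with the optimal $h$, and normalize. This is a CRF on $F$, and its partition function is a product over the stars. Hoeffding's lemma, applied to $y_i$ with $y_A$ fixed, gives

$$\log\mathrm E_q\,e^{(y_i-\mu_i)h}\le\tfrac12\max_{y_A}h^2\le\tfrac12\sum_{y_A}h^2.$$

Taking expectations over $P$ proves the claim. ■

### 4.2. Compressing a Field

The fields of an optimal CRF can be enormous, as they are in a relay. The next lemma replaces them by bounded ones. Put

$$W=4R\quad(\Delta=2),\qquad W=2\Delta R\cdot\Delta^{\Delta R}\quad(\Delta\ge3).$$

**Lemma 9** *For every field $h$ there is a field $\tilde h$ on the same star, with the same sign everywhere, such that*

$$\min(|h|,1)\le|\tilde h|\le W\min(|h|,1).$$

**Proof:** Treat each value of $x_i$ separately. The fields then form the column space of a 0/1 matrix with one row for each assignment to $(y_j,x_j)_{j\in A}$. The matrix has at most $2\Delta R$ columns and at most $\Delta$ ones per row. Delete columns to obtain a matrix $U$ of full column rank $d$ with the same column space.

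Consider the vectors in this space that vanish where $h$ does and elsewhere are zero or have the sign of $h$. They form a pointed polyhedral cone containing $h$. An extreme ray is determined by the vanishing of $d-1$ independent rows of $U$. By Cramer's rule, it is spanned by an integer vector whose entries are, up to sign, zero or $d\times d$ minors of $U$.

Hadamard's inequality bounds these minors by $\Delta^{d/2}\le\Delta^{\Delta R}$. For $\Delta=2$, $U$ is a submatrix of the edge-vertex incidence matrix of a bipartite graph. It is then totally unimodular, so the bound is 1.

By Carathéodory's theorem, $h=\sum_r\lambda_rz_r$ for at most $d$ such integer vectors $z_r$, with $\lambda_r>0$. Set

$$\tilde h=\sum_r\min(\lambda_r,1)\,z_r.$$

There is no cancellation in either sum, so $|\tilde h|\le\min(|h|,W)$. At any entry, either some $z_r$ with $\lambda_r\ge1$ is nonzero, in which case $|\tilde h|\ge1$, or $\tilde h=h$. ■

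### 4.3. Approximate Decomposition

Although the gain of a tree is not a sum of local terms, it is within a factor independent of $n$ of such a sum.

**Theorem 10** *Let $T$ be a spanning tree of maximum degree at most $\Delta$, and let $A_i$ be the set of neighbors of $i$. Put $b=\log(1/\beta)$ and $C=64b(1+\Delta b)\beta^{-\Delta-2}$. Then*

$$\frac1{\Delta+1}\sum_iS(i,A_i)\ \le\ \mathrm{Gain}(T)\ \le\ CW^2\sum_iS(i,A_i).$$

We use two standard inequalities for a distribution $Q$ and a product distribution $q$. The first is tensorization of entropy (Boucheron et al., 2013, Chapter 4):

$$\mathrm{KL}(Q\|q)\le\sum_i\mathrm E_Q\,\mathrm{KL}\big(Q(y_i|y_{-i})\,\|\,q_i\big).\tag{2}$$

The second is Shearer's inequality for relative entropy (see Madiman & Tetali, 2010). If each coordinate lies in at most $\Delta$ of the sets $A_i$, then

$$\sum_i\mathrm{KL}(Q_{A_i}\|q_{A_i})\le\Delta\,\mathrm{KL}(Q\|q).\tag{3}$$

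**Proof:** Working down from a root, color $T$ with $\Delta+1$ colors so that vertices at distance one or two have different colors. The stars centered in one color class are disjoint, so Proposition 8 gives the left inequality.

For the right inequality, we may assume that $P(y|x)>0$ for all $y$ whenever $P(x)>0$. Indeed, replacing $P$ by $(1-\eta)P+\eta P(x)q(y|x)$ multiplies each score by $(1-\eta)^2$, and the likelihood of each fixed CRF is continuous as $\eta\to0$.

The maximum likelihood CRF $Q$ on $T$ then exists. By stationarity, $P(x)Q(y|x)$ agrees with $P$ on $(X_{ij},Y_{ij})$ for every edge of $T$. From now on, all expectations and divergences include an average over $x\sim P$. The agreement of marginals gives

$$G:=\mathrm{Gain}(T)=\mathrm{KL}(Q\|q).$$

There is a field $h_i$ on $(i,A_i)$ with $Q(y_i|y_{-i},x)\propto q_i(y_i|x_i)e^{y_ih_i}$. Put

$$\phi_i=\min(h_i^2,1),\qquad\Phi=\sum_i\mathrm E_Q\phi_i.$$

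Write $\mu_i=\tanh a_i$. The divergence of this conditional distribution from $q_i$ is $\int_0^{h_i}t\,\mathrm{sech}^2(a_i+t)\,dt\le h_i^2/2$, and it is also at most $b$. Since $b>1/2$, it is at most $b\phi_i$. By (2),

$$G\le b\Phi.\tag{4}$$

We now test the score with multiples of the compressed field $\tilde h_i$ from Lemma 9.

*The linear term.* The function $(y_i-\mu_i)\tilde h_i$ is a sum of log-factors on $T$, so it has the same mean under $P$ and $Q$. For $|t|\le1$ we have $\mathrm{sech}^2(a_i+t)\ge e^{-2}(1-\mu_i^2)\ge\beta/4$. Therefore

$$\mathrm E_P[(Y_i-\mu_i)\tilde h_i]=\mathrm E_Q\big[(\tanh(a_i+h_i)-\tanh a_i)\,\tilde h_i\big]\ge\tfrac\beta4\,\mathrm E_Q\phi_i.\tag{5}$$

*The quadratic term.* Every $y_{A_i}$ has probability at least $\beta^\Delta$ under $q$, so

$$\tfrac12\,\mathrm E\sum_{y_{A_i}}\tilde h_i^2\le\tfrac12\beta^{-\Delta}W^2\,\mathrm E_q\phi_i.$$

The variational formula for relative entropy, with $e^{-z}\le1-z/2$ on $[0,1]$, gives

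$$-\mathrm E_Q\phi_i\le\mathrm{KL}(Q_{A_i}\|q_{A_i})-\tfrac12\mathrm E_q\phi_i.$$

Summing over $i$ and using (3) and (4),

$$\sum_i\tfrac12\,\mathrm E\sum_{y_{A_i}}\tilde h_i^2\le\beta^{-\Delta}W^2(\Phi+\Delta G)\le\beta^{-\Delta}W^2(1+\Delta b)\Phi.\tag{6}$$

Using the fields $t\tilde h_i$ with $t\ge0$, inequalities (5) and (6) give

$$\sum_iS(i,A_i)\ge\Big(\frac{\beta t}4-t^2\beta^{-\Delta}W^2(1+\Delta b)\Big)\Phi.$$

The maximum over $t$ is $\beta^{\Delta+2}\Phi/(64W^2(1+\Delta b))$. By (4), this is at least $G/(CW^2)$. ■

### 4.4. Choosing the Tree

---

**Algorithm 1** Greedy Star Packing

**Input:** a dataset and a degree bound $\Delta\ge2$.

1. Compute the score of every star with at most $\Delta$ neighbors.
2. While at least two vertices are unused, choose a star of highest score on the unused vertices.
3. Join the chosen stars and any leftover vertex in a row, attaching at leaves.

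**Return:** the resulting spanning tree.

---

Each chosen star has at least two vertices of degree one, so the returned tree has maximum degree at most $\Delta$.

**Theorem 11** *For fixed $\Delta$, Algorithm 1 runs in polynomial time and has ratio $(\Delta+1)^2CW^2$. For fixed $\beta$, this is $O(R^2)$ when $\Delta=2$ and $\Delta^{O(\Delta R)}$ when $\Delta\ge3$.*

**Proof:** There are at most $n^{\Delta+1}$ stars, and each needs one linear system.

Let $T$ be any spanning tree of maximum degree at most $\Delta$. Charge each of its stars $(i,A_i)$ to the first chosen star that meets it. Such a star exists, since at most one vertex is left unused. Its score is at least $S(i,A_i)$, because $(i,A_i)$ was still available when it was chosen.

A chosen star has at most $\Delta+1$ vertices, each lying in at most $\Delta+1$ of the stars $(i,A_i)$. It is therefore charged at most $(\Delta+1)^2$ times. Proposition 8 and Theorem 10 complete the proof. ■

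Together, Theorems 6 and 11 show that, unless P = NP, the optimal ratio is $\Theta(R^2)$ for chains and $2^{\Theta(R)}$ for each fixed $\Delta\ge3$.

## 5. Discussion

For binary outputs and bounded degree, local scores can compete with the best tree by a factor independent of the number of outputs. For chains, a score on three vertices is optimal up to a constant among all polynomial-time methods, assuming P ≠ NP. The input arity, which governs sample complexity in the analysis of Bradley and Guestrin, thus also governs approximability. Theorem 5 shows in addition that recovering all but one true edge need not recover much of the likelihood.

Our lower bounds are worst-case statements and do not conflict with the good experimental performance of DCI. They rely on log-factors that grow along the relay. Large log-factors are necessary in Theorem 5, since deleting one bounded by $B$ in absolute value costs at most $2B$.

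Three questions remain open: the optimal ratio under such a bound, the factor $\log\Delta$ between the exponents in Theorems 6 and 11, and upper bounds for outputs with more than two values.
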